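# Free Queries: Differentially Private Selection at the Price of Its Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Max, Noisy Top-K and Sparse Vector inspect many queries but are charged only for the few they report. In this paper we show that, under composition, *every* selection rule can be given this property. Suppose an analyst repeatedly chooses $n$ queries of sensitivity 1 and an arbitrary function of their answers, with $B$ bits of output in total. We construct an $(\epsilon,\delta)$-differentially private mechanism that returns the value of each function on answers perturbed by $\tilde O(\sqrt{B+n}/\epsilon)$. For $T$ functions with $m$-bit outputs, the known general methods perturb by $\tilde O(\sqrt T\min\{m,\sqrt n\}/\epsilon)$. Once $B$ exceeds $n$ by logarithmic factors, our bound is optimal in the worst case up to a constant. For selecting the best $k$ queries under arbitrary constraints, we give an explicit mechanism that reduces the dependence of the error on $k$ from $k^2$ to the optimal $k^{3/2}$ in this regime. Noisy Max with i.i.d. log-concave noise cannot match it.

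## 1. Introduction

Differentially private algorithms [14] spend much of their privacy budget on decisions. They examine a large collection of counts and keep a small object, such as a few features, a path, a decision tree or the structure of a graphical model. Iterative algorithms make such decisions many times.

For some decisions, the queries that are examined and discarded cost almost nothing. Ding, Wang, Zhang and Kifer [12] showed that Noisy Top-K can release its $k$ winners together with their gaps, using a randomness alignment that leaves the noise of every losing query untouched. Under approximate differential privacy, the noise needed for Top-K grows only like $\sqrt k$ [9, 13, 27]. Up to logarithms, selecting $k$ queries costs no more than measuring $k$ queries fixed in advance.

Is this a special feature of Top-K, or is a decision always as cheap as its output is short? To make the question precise, let $f$ be any function of $n$ query answers that takes $e^m$ values. We say that an output has error at most $\lambda$ if it is the value of $f$ on some vector within $\lambda$ of the true answers in every coordinate.

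There are two general ways to evaluate $T$ such functions. Adding Gaussian noise to every query pays for all $n$ queries in each round. The exponential mechanism pays as much as measuring about $m^2$ queries. We show that the price of $m$ queries per round is enough, apart from a one-time charge for about $n$ queries. Table 1 gives the bounds, with $\Lambda=\ln(1/\delta)$.

**Table 1: Expected error per round, up to constants**

| Method | Error |
|---|---|
| Gaussian noise on all queries | $\sqrt{Tn\Lambda\ln n}/\epsilon$ |
| Exponential mechanism | $m\sqrt{T\Lambda}/\epsilon$ |
| Theorem 3 | $\big(\sqrt{Tm\Lambda}+\Lambda\sqrt{n\ln 2T}\big)\sqrt{\ln n}/\epsilon$ |
| Lower bound (Theorem 4, with $d\ge k$) | $\sqrt{Tm\Lambda\ln n}/\epsilon$ |

For example, if $n=m^2$ and $T=m$, both earlier methods have error $\tilde O(m^{3/2}/\epsilon)$, while ours has error $\tilde O(m/\epsilon)$.

Our mechanisms have two stages. The first adds Gaussian noise, which controls only the *tail* of the privacy loss. The second is a randomized version of $f$, which controls its *mean*. Only the mean accumulates significantly over the rounds. The main step is to show that every $f$ has a suitable randomized version. By duality, any obstruction to this would define a reversible random walk on query answers. Such a walk moves slowly in every coordinate and can destroy at most $m$ nats of information about $f$. These two facts rule the obstruction out.

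The results are the following.

- We give a template that turns a bound on the expected privacy loss into $(\epsilon,\delta)$-differential privacy for adaptive sequences of selections (Lemma 1).
- We give an explicit mechanism, Priced-Top-K, for selecting $k$ queries under arbitrary constraints (Theorem 1).
- We prove the bound in Table 1 for every selection rule (Theorems 2 and 3).
- We prove a matching lower bound (Theorem 4), and show that Noisy Max with i.i.d. log-concave noise cannot attain our bounds (Theorem 5).

There are two limitations. The general mechanism solves a convex program of exponential size. Also, the gain requires composition: for a *single* selection we obtain the improved bound on the expected privacy loss, but no improvement for negligible $\delta$.

Sections 2 and 3 cover related work and background. Section 4 presents the template, and Sections 5 and 6 present the mechanisms. Section 7 states the lower bounds, whose proofs are in the Appendix. Section 8 proves Lemma 1, and Section 9 concludes.

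## 2. Related Work

The standard general tool for selection is the exponential mechanism [21]. Scoring an output by the distance to an input that produces it gives the inverse sensitivity mechanism [1]. With advanced composition [15] this yields the second row of Table 1. To our knowledge, the first two rows are the best published bounds for arbitrary rules.

Square-root bounds are known for particular rules that can be simulated by a sequence of small selections. These include Top-K [13, 27], its extensions by target charging [9], and minimum spanning trees [26]. An arbitrary rule can also be decided one bit at a time, but the errors of the successive decisions then add up. Lower bounds for Top-K are due to Bafna and Ullman [2] and Steinke and Ullman [29]. Theorem 4 adapts their correlation argument and the group privacy reduction of [28].

The expected privacy loss has been studied as a weak privacy notion in its own right [4, 10]. Section 8 uses standard moment accounting [6, 22]. Its use of moments up to a bounded order follows truncated concentrated differential privacy [7].

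Our main tools come from outside privacy. Ball [3] used duality to reduce Lipschitz extension problems to bounds on the displacement of reversible Markov chains, a property known as Markov type. Naor, Peres, Schramm and Sheffield [23] proved such bounds in $\ell_p$ for $p>2$. Lemma 3 is a known estimate of this kind, which we prove by the method of Davies [11]. Using entropy increments to compare walks from neighboring points, as in Lemma 4, goes back to Kaimanovich and Vershik [17]; see also [5]. The closest geometric results we know are the random partitions of $N$-point subsets of $\ell_p$ with separation parameter $O_p(\sqrt{\log N})$ [19, 24]. Theorem 2 concerns $N$ arbitrary regions instead of $N$ points. Finally, Priced-Top-K uses an entropy penalty on marginals, which is familiar from online learning [18].

## 3. Notation and Background

We write $D\sim D'$ for adjacent databases. Every query has sensitivity 1, so a list $q=(q_1,\dots,q_n)$ satisfies $\|q(D)-q(D')\|_\infty\le1$. Counting queries are the main example.

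A *rule* is any function $f$ from $\mathbb R^n$ onto a finite set $\Omega$ with $|\Omega|\ge2$. The *error* of an output $\omega$ at $x$ is
$$\operatorname{err}_f(x,\omega)=\inf\{\|x-z\|_\infty : f(z)=\omega\}.$$
It is 1-Lipschitz in $x$. For instance, if $f$ is the arg max, an output with error $\lambda$ is a query within $2\lambda$ of the largest.

**Table 2: Notation**

| Symbol | Meaning |
|---|---|
| $n$ | bound on the number of queries in a round |
| $T$ | bound on the number of rounds |
| $B$ | bound on the total output length, in nats |
| $\Lambda$ | $\ln(1/\delta)$ |
| $x\sim y$ | $x,y\in\mathbb Z^n$ are at $\ell_\infty$ distance 1 |
| $x(S)$ | $\sum_{i\in S}x_i$ |

### 3.1 Formal Privacy

**Definition 1** (Differential privacy [14, 16]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(M(D)\in E)\le e^\epsilon\,\mathbb P(M(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$. For an interactive mechanism, this must hold for its transcript with every analyst.

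We assume throughout that $0<\epsilon\le1$ and $0<\delta\le1/e$. For distributions $P,Q$ on a finite set, let
$$J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\sum_\omega\big(P(\omega)-Q(\omega)\big)\ln\frac{P(\omega)}{Q(\omega)}.$$
We use the following standard facts.

- $J$ is jointly convex and lower semicontinuous. By Pinsker's inequality, $J(P,Q)\ge\|P-Q\|_1^2$.
- Let $P,Q$ be obtained by the same postprocessing from $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$. Then for $\gamma\ge1$ [6, 22],
$$\sum_\omega P(\omega)^\gamma Q(\omega)^{1-\gamma}\le\exp\Big(\frac{\gamma^2\|x-x'\|_2^2}{2\sigma^2}\Big).\tag{1}$$

## 4. Stable Kernels

A randomness alignment bounds the privacy loss of every output. We will need only a bound on its average.

**Definition 2** (Stable kernel). A *kernel* $\mu$ assigns to each $x\in\mathbb Z^n$ a distribution $\mu_x$ on a finite set $\Omega$. It is *$\rho$-stable* if $J(\mu_x,\mu_y)\le\rho$ whenever $x\sim y$.

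A stable kernel can have rare outputs with a large privacy loss. We therefore run it on noisy answers.

> **Algorithm 1: Smooth-and-Sample**
>
> **input:** queries $q$, database $D$, kernel $\mu$, scale $\sigma$
>
> 1. $\eta\gets N(0,\sigma^2I)$
> 2. $x\gets\lfloor q(D)+\eta\rfloor$, rounded coordinatewise and kept secret
> 3. **return** a sample from $\mu_x$

**Example 1.** Let $f$ report whether $\sum_ix_i\ge0$. Applying $f$ directly to the noisy answers can have expected privacy loss of order $n/\sigma^2$ when $\sigma\ge\sqrt n$, although the output is one bit. Consider instead the kernel that says "yes" with log-odds $\sum_ix_i/(n\sigma)$. It has expected error $O(\sigma)$ and is $1/(4\sigma^2)$-stable.

The next lemma shows that the stability parameters add up over the rounds, while the noise needed for one round almost suffices for all of them.

**Lemma 1.** *Suppose an analyst runs Algorithm 1 at most $T$ times with the same $\sigma$. In round $j$ the analyst adaptively chooses at most $n$ queries and a $\rho_j$-stable kernel. The interaction is $(\epsilon,\delta)$-differentially private if the following conditions hold.*

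1. *$\sum_j\rho_j\le\epsilon^2/(30\Lambda)$ in every execution.*
2. *$\sigma\ge\sigma_0$, where $\sigma_0=6\Lambda\sqrt{n(2+\ln T)}/\epsilon$.*

The proof is in Section 8. It remains to construct kernels that are both stable and accurate.

## 5. Improving Constrained Top-K

Let $\mathcal F$ be any nonempty family of $k$-element subsets of $\{1,\dots,n\}$, such as paths of a given length, cliques, or feature sets obeying a constraint. We discard queries that belong to no set of $\mathcal F$. The *regret* of $S\in\mathcal F$ at $x$ is $\max_{S^*\in\mathcal F}x(S^*)-x(S)$.

The score $x(S)$ has sensitivity $k$, and $\ln|\mathcal F|\le k\ln(en/k)$. Over $T$ rounds, the exponential mechanism therefore guarantees expected regret $O(k^2\ln(en/k)\sqrt{T\Lambda}/\epsilon)$ per round.

### 5.1 Priced-Top-K

The exponential mechanism is unstable when many selected queries switch together. We damp this effect by charging each query a price that grows with its probability of being selected.

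> **Algorithm 2: Priced-Top-K**
>
> **input:** $x\in\mathbb Z^n$, family $\mathcal F$, scale $b$
>
> 1. Let $p\in\mathbb R^n$ minimize the convex function
> $$\Phi(p)=\ln\sum_{S\in\mathcal F}e^{x(S)/b-p(S)}+k\ln\sum_{i=1}^ne^{p_i}.$$
> 2. **return** $S\in\mathcal F$ with probability $\mu_x(S)\propto e^{x(S)/b-p(S)}$

The function $\Phi$ is unchanged when a constant is added to all prices. Considering a set that contains the cheapest query gives $\Phi(p)\ge\min_Sx(S)/b+\max_ip_i-\min_ip_i$. Hence a minimizer exists. Evaluating $\Phi$ requires only the partition function of the exponential mechanism. We analyze the exact minimizer.

**Lemma 2.** *Priced-Top-K is $k/(4b^2)$-stable, and its expected regret at $x$ is at most $2bk\ln(en/k)$.*

*Proof.* Let $a_i\in(0,1]$ be the probability that $i\in S$ under $\mu_x$, so that $\sum_ia_i=k$. The condition $\nabla\Phi(p)=0$ says that $a_i=ke^{p_i}/\sum_je^{p_j}$. All sets have size $k$, so for some constant $c_x$,
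$$\ln\mu_x(S)=\sum_{i\in S}\Big(\frac{x_i}{b}-\ln a_i\Big)+c_x.\tag{2}$$

Let $x'\sim x$ have marginals $a'$, and put $\tau=\|a-a'\|_1/k$. By (2), and Pinsker's inequality applied to $a/k$ and $a'/k$,
$$J(\mu_x,\mu_{x'})=\sum_i(a_i-a_i')\Big(\frac{x_i-x_i'}{b}-\ln\frac{a_i}{a_i'}\Big)\le\frac{k\tau}{b}-k\tau^2\le\frac{k}{4b^2}.$$

Now let $S^*$ be optimal at $x$. Since $\mu_x(S^*)\le1$ and all $a_i\le1$, equation (2) gives
$$\frac{x(S^*)-x(S)}{b}\le\ln\frac1{\mu_x(S)}+\sum_{i\in S}\ln\frac1{a_i}.$$
The right side has expectation at most $\ln|\mathcal F|+\sum_ia_i\ln(1/a_i)\le k\ln(en/k)+k\ln(n/k)$. ∎

### 5.2 Privacy and Accuracy

**Theorem 1.** *Run Algorithm 1 for $T$ adaptive rounds with $\sigma=\sigma_0$ and the Priced-Top-K kernel with $b=3\sqrt{Tk\Lambda}/\epsilon$. The queries and the family may change in every round. The interaction is $(\epsilon,\delta)$-differentially private, and each round has expected regret at most*
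$$2bk\ln(en/k)+\sigma_0k\sqrt{2\ln(en/k)}+k.$$
*If $Tk\ge n\Lambda(2+\ln T)$, this is $O\big(k^{3/2}\ln(en/k)\sqrt{T\Lambda}/\epsilon\big)$.*

*Proof.* We have $Tk/(4b^2)=\epsilon^2/(36\Lambda)$, so privacy follows from Lemmas 1 and 2.

Write $q$ for $q(D)$, and let $S^*$ be optimal at $q$. Since $q+\eta-1\le x\le q+\eta$,
$$q(S^*)-q(S)\le x(S^*)-x(S)+\eta(S)-\eta(S^*)+k.$$
Apply Lemma 2, together with $\mathbb E\,\eta(S^*)=0$ and $\mathbb E\max_{S\in\mathcal F}\eta(S)\le\sigma_0\sqrt{2k\ln|\mathcal F|}$. The last assertion holds because its hypothesis implies $\sigma_0\le2b$. ∎

## 6. Improving Arbitrary Selection Rules

Priced-Top-K relies on the score being linear. We now drop every assumption on the rule.

### 6.1 Diffusing a Rule

We first construct a kernel that is stable and accurate *on average* with respect to given weights.

Let $V\subset\mathbb Z^n$ be a finite box with more than one point. Let $\pi$ be a probability distribution on $V$. Let $w(x,y)=w(y,x)$ be positive when $x\sim y$ and zero otherwise, with
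$$\sum_yw(x,y)\le\pi(x)\qquad\text{for all }x\in V.\tag{3}$$
Sums over $x,y$ range over ordered pairs in $V$. Let $(X_t)$ be the continuous-time Markov chain with $X_0$ drawn from $\pi$ that jumps from $x$ to $y$ at rate $w(x,y)/\pi(x)$. Define
$$\nu^t_x(\omega)=\mathbb P\big(f(X_t)=\omega\mid X_0=x\big).$$
This kernel lets its input wander for time $t$ and then applies the rule. The first lemma says that the input does not wander far.

**Lemma 3.** *For all $\theta,t\ge0$, we have $\mathbb E\,e^{\theta\|X_t-X_0\|_\infty}\le2n\,e^{t(\cosh\theta-1)}$.*

*Proof.* Let $g$ be one of the $2n$ functions $x\mapsto\pm x_i$, and let
$$\phi_t(x)=\mathbb E\big[e^{\theta(g(X_t)-g(x))}\mid X_0=x\big].$$
Then $\phi_0=1$, and the backward equation reads
$$\pi(x)\frac{d}{dt}\phi_t(x)=\sum_yw(x,y)\Big(e^{\theta(g(y)-g(x))}\phi_t(y)-\phi_t(x)\Big).$$
Multiply by $\phi_t(x)$, sum over $x$, and use the symmetry of $w$:
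$$\frac12\frac d{dt}\sum_x\pi(x)\phi_t(x)^2=\sum_{x,y}w(x,y)\Big(\cosh\big(\theta(g(y)-g(x))\big)\,\phi_t(x)\phi_t(y)-\phi_t(x)^2\Big).$$
Here $|g(y)-g(x)|\le1$ and $0\le\phi_t(x)\phi_t(y)\le(\phi_t(x)^2+\phi_t(y)^2)/2$. By (3), the right side is at most $(\cosh\theta-1)\sum_x\pi(x)\phi_t(x)^2$. Therefore
$$\sum_x\pi(x)\phi_t(x)\le\Big(\sum_x\pi(x)\phi_t(x)^2\Big)^{1/2}\le e^{t(\cosh\theta-1)}.$$
Summing over the $2n$ choices of $g$ proves the lemma. ∎

The second lemma says that the kernel becomes stable, because instability produces entropy and the entropy is bounded.

**Lemma 4.** *For every $\sigma>0$ there is a time $t\in(0,\sigma^2)$ such that*
$$\sum_{x,y}w(x,y)\,J(\nu^t_x,\nu^t_y)\le\frac{2\ln|\Omega|}{\sigma^2}.$$

*Proof.* Let $h(t)=\sum_x\pi(x)H(\nu_x^t)$, where $H$ is Shannon entropy. Then $h$ is continuous, $h(0)=0$ and $h\le\ln|\Omega|$.

The chain is irreducible, so for $t>0$ every $\nu^t_x$ has support $f(V)$ and $h$ is differentiable. The backward equation is $\pi(x)\frac d{dt}\nu^t_x=\sum_yw(x,y)(\nu^t_y-\nu^t_x)$. Hence
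$$h'(t)=\sum_{x,y}w(x,y)\sum_{\omega\in f(V)}\big(\nu^t_x(\omega)-\nu^t_y(\omega)\big)\ln\nu^t_x(\omega)=\frac12\sum_{x,y}w(x,y)J(\nu^t_x,\nu^t_y),$$
where the last step uses the symmetry of $w$. Apply the mean value theorem on $[0,\sigma^2]$. ∎

### 6.2 From Average to Worst Case

The bounds in Lemmas 3 and 4 do not depend on the weights. Duality therefore gives one kernel that works at every input.

**Theorem 2.** *For every rule $f:\mathbb R^n\to\Omega$ and all $\sigma,\theta>0$, there is a kernel $\mu$ that is $(4\ln|\Omega|/\sigma^2)$-stable and satisfies*
$$\sum_\omega\mu_x(\omega)\,e^{\theta\operatorname{err}_f(x,\omega)}\le4n\,e^{\sigma^2(\cosh\theta-1)}\qquad\text{for all }x\in\mathbb Z^n.\tag{4}$$

*Proof.* Put $\rho=4\ln|\Omega|/\sigma^2$, and let $A$ be the right side of (4). Fix a finite box $V$ as above. Consider the following nonnegative convex functions of $\mu=(\mu_x)_{x\in V}$:
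$$F_{xy}(\mu)=\frac{J(\mu_x,\mu_y)}{\rho}\quad(x\sim y),\qquad F_x(\mu)=\frac1A\sum_\omega\mu_x(\omega)e^{\theta\operatorname{err}_f(x,\omega)}.$$
Let $\mathcal C$ be the convex set on which all of them are finite. We claim that the infimum over $\mathcal C$ of their maximum is at most 1.

Suppose not. By the separating hyperplane theorem, there are nonnegative weights $w(x,y)$ and $u(x)$, with total sum 1, such that
$$\inf_{\mu\in\mathcal C}\Big(\sum_{x,y}w(x,y)F_{xy}(\mu)+\sum_xu(x)F_x(\mu)\Big)>1.\tag{5}$$
Since $F_{xy}=F_{yx}$, we may take $w$ symmetric. Since the functions are nonnegative, mixing in a small multiple of the uniform weights preserves (5). So we may also take $w(x,y)>0$ for all $x\sim y$.

Set $\pi(x)=u(x)+\sum_yw(x,y)$. This is a probability distribution that satisfies (3). Let $t\le\sigma^2$ be the time given by Lemma 4. Then $\nu^t\in\mathcal C$ and
$$\sum_{x,y}w(x,y)F_{xy}(\nu^t)\le\frac12.$$
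Moreover, $u\le\pi$ and $\operatorname{err}_f(X_0,f(X_t))\le\|X_t-X_0\|_\infty$. So Lemma 3 gives
$$\sum_xu(x)F_x(\nu^t)\le\frac1A\,\mathbb E\,e^{\theta\|X_t-X_0\|_\infty}\le\frac12.$$
Together these contradict (5), which proves the claim.

Finally, the kernels on $\mathbb Z^n$ form a compact space in the product topology. For $R\ge1$, consider the kernels for which all the functions belonging to the box $\{-R,\dots,R\}^n$ are at most $1+1/R$. These sets are nonempty by the claim, closed by lower semicontinuity, and nested. Any kernel in their intersection has the required properties. ∎

If the query answers lie in a known box, we can clip $x$ to that box. The kernel is then a solution of a finite convex program that does not depend on the database.

We can now prove the main result.

**Theorem 3.** *Fix $n,T,B$, and let*
$$\sigma=\frac1\epsilon\max\Big\{11\sqrt{B\Lambda},\ 6\Lambda\sqrt{n(2+\ln T)}\Big\},\qquad\ln(4n)\le\ell\le\sigma^2.$$
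*There is an $(\epsilon,\delta)$-differentially private mechanism for the following interaction. In each of at most $T$ rounds, an analyst adaptively submits at most $n$ queries of sensitivity 1 and an arbitrary rule with range $\Omega_j$, subject to $\sum_j\ln|\Omega_j|\le B$. The mechanism returns an element of $\Omega_j$.*

*In every round, conditionally on the past, the error at the true answers has expectation at most $5\sigma\sqrt\ell$. It exceeds $6\sigma\sqrt\ell$ with probability at most $2e^{-\ell}$.*

*Proof.* In each round, run Algorithm 1 with the kernel of Theorem 2 for $\theta=\sqrt\ell/\sigma\le1$. Then
$$\sum_j\rho_j\le\frac{4B}{\sigma^2}\le\frac{4\epsilon^2}{121\Lambda}\le\frac{\epsilon^2}{30\Lambda}$$
and $\sigma\ge\sigma_0$, so Lemma 1 gives privacy.

Since $\cosh\theta-1\le\theta^2$, the right side of (4) is at most $e^{2\ell}$. Jensen's and Markov's inequalities give
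$$\mathbb E\operatorname{err}_f(x,\omega)\le2\sigma\sqrt\ell,\qquad\mathbb P\big(\operatorname{err}_f(x,\omega)>3\sigma\sqrt\ell\big)\le e^{-\ell}.$$
The Gaussian noise satisfies $\mathbb E\|\eta\|_\infty\le\sigma\sqrt{2\ell}$ and $\mathbb P(\|\eta\|_\infty>2\sigma\sqrt\ell)\le2ne^{-2\ell}\le e^{-\ell}$. Both assertions now follow from
$$\operatorname{err}_f(q(D),\omega)\le\operatorname{err}_f(x,\omega)+\|\eta\|_\infty+1$$
and $1\le\sigma\sqrt\ell$. ∎

When $B\ge n\Lambda(2+\ln T)$, we have $\sigma=11\sqrt{B\Lambda}/\epsilon$. Up to a constant, this is the noise scale that the Gaussian mechanism uses for $B$ queries. Yet each rule has the accuracy guarantee it would have if *all* of its queries had been measured at that scale. In this sense the other queries are free.

## 7. Lower Bounds

### 7.1 Optimality

Divide $n=kd$ queries into $k$ groups of size $d\ge2$, and consider the rule that returns the largest query in each group. It has $d^k$ outputs and is also an instance of constrained Top-K. Over $T$ rounds, $B=Tk\ln d$.

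**Theorem 4.** *There is a constant $c>0$ such that the following holds whenever $e^{-ckT}\le\delta\le(\epsilon/(8kT))^2$. There are $T$ lists of counting queries such that every $(\epsilon,\delta)$-differentially private mechanism for this rule has, on some database, expected regret per round at least*
$$c\,k^{3/2}\ln d\,\sqrt{T\Lambda}/\epsilon.$$
*Consequently, its expected error per round is at least $(c/2)\sqrt{B\Lambda\ln d}/\epsilon$.*

In this range of $\delta$, Theorem 1 is therefore optimal up to a constant once $Tk\ge n\Lambda(2+\ln T)$. Taking $d\ge k$ shows the same for Theorem 3 with $\ell=\ln(4n)$, once $B\ge n\Lambda(2+\ln T)$.

### 7.2 Noise Alone Is Not Enough

Noisy Max extends to any family $\mathcal F$: add i.i.d. noise to the queries and return the best set. With Laplace noise of scale $\sigma$, an alignment that raises the noise of the $k$ winners by at most 2 shows that it costs $2k/\sigma$. One might hope that a finer analysis would replace $k$ by about $\sqrt k$. It cannot.

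**Theorem 5.** *For every $\gamma>0$ there is a constant $C$ such that, for infinitely many $k$, there are a family of $k$-subsets of $n\le k^C$ queries and inputs $x\sim x'$ with the following property. For Noisy Max with any i.i.d. log-concave noise of standard deviation $\sigma$, the probability of some event differs between $x$ and $x'$ by at least $\frac18\min\{1,k^{1-\gamma}/\sigma\}$.*

This covers Laplace, Gaussian, exponential and Gumbel noise. Counting occurrences of the event shows that, for large $T$, running $T$ rounds is $(1,1/10)$-differentially private only if $\sigma=\Omega(k^{1-\gamma}\sqrt T)$. In the regime of Theorem 1, both of its scales are $O(\sqrt{kT})$.

## 8. Proof of Lemma 1

We first bound a moment of the privacy loss in one round. Stability controls the small losses, and the Gaussian noise controls the large ones.

**Lemma 5.** *Let $P,Q$ be the output distributions of Algorithm 1 on $D\sim D'$ with a $\rho$-stable kernel. If $\kappa\ge1$ and $\sigma^2\ge2n\kappa^2$, then*
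$$\mathbb E_P\big[(P/Q)^\kappa\big]\le1+e\,\kappa(\kappa+1)\rho+\exp\Big(2-\frac{\sigma^2}{2n\kappa^2}\Big).$$

*Proof.* For each fixed $\eta$, the points $\lfloor q(D)+\eta\rfloor$ and $\lfloor q(D')+\eta\rfloor$ are equal or adjacent. Joint convexity of $J$ therefore gives $\mathrm{KL}(P\|Q)\le\rho$.

Because of the Gaussian noise, $P$ and $Q$ have the same support. Put $r=P/Q$ and $\psi(r)=r^{\kappa+1}-1-(\kappa+1)(r-1)$. Then $\mathbb E_P\,r^\kappa=1+\mathbb E_Q\,\psi(r)$. We split this expectation at $r=e^{1/\kappa}$.

For $r\le e^{1/\kappa}$ we have $\psi''(r)=\kappa(\kappa+1)r^{\kappa-1}\le e\kappa(\kappa+1)/r$. Since $\psi(1)=\psi'(1)=0$, it follows that
$$\psi(r)\le e\kappa(\kappa+1)(r\ln r-r+1).$$
The last factor is nonnegative for all $r$, and its expectation under $Q$ is $\mathrm{KL}(P\|Q)$. So this range contributes at most $e\kappa(\kappa+1)\rho$.

For $r>e^{1/\kappa}$, let $\gamma=\sigma^2/(n\kappa)\ge\kappa+1$. Then $\psi(r)\le r^{\kappa+1}\le r^\gamma e^{-(\gamma-\kappa-1)/\kappa}$. Since $\|q(D)-q(D')\|_2^2\le n$, inequality (1) shows that this range contributes at most
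$$\exp\Big(\frac{\gamma^2n}{2\sigma^2}-\frac\gamma\kappa+\frac{\kappa+1}{\kappa}\Big)\le\exp\Big(2-\frac{\sigma^2}{2n\kappa^2}\Big).\qquad∎$$

*Proof of Lemma 1.* Fix $D\sim D'$ and the analyst's random coins. Let $\kappa=4\Lambda/\epsilon$, so that $\kappa\ge1$ and $\kappa+1\le5\Lambda/\epsilon$. Condition 2 gives $\sigma^2/(2n\kappa^2)\ge2+\ln T$.

Let $L_j$ be the logarithm of the ratio of the probabilities of the $j$th output under $D$ and $D'$, given the earlier outputs. By Lemma 5, on input $D$,
$$\mathbb E\big[e^{\kappa L_j}\mid\text{earlier outputs}\big]\le\exp\big(e\kappa(\kappa+1)\rho_j+1/T\big).$$
The earlier outputs determine $\rho_j$. Hence the partial products of the variables $\exp(\kappa L_j-e\kappa(\kappa+1)\rho_j-1/T)$ form a supermartingale. With $L=\sum_jL_j$, Condition 1 gives
$$\mathbb E\,e^{\kappa L}\le\exp\Big(\frac{20e}{30}\Lambda+1\Big)\le e^{3\Lambda}.$$
Therefore $\mathbb P(L>\epsilon)\le e^{3\Lambda-4\Lambda}=\delta$. Every transcript with $L\le\epsilon$ is at most $e^\epsilon$ times as likely under $D$ as under $D'$, which proves the lemma. ∎

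## 9. Conclusions and Future Work

We showed that, over sufficiently many rounds, the worst-case price of a private decision is determined by the length of its output and only logarithmically by the number of queries it inspects. This holds for every rule, and the resulting bound is optimal.

Two questions remain open. The first is whether the $\sqrt n$ term in Theorem 3 can be removed, which would give the same bound for a single selection with negligible $\delta$. Theorem 2 has no such term, so no argument based only on the expected privacy loss can show that it is necessary. The second is which rules admit stable kernels that can be sampled efficiently.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

We use a standard estimate. There is a constant $c_0>0$ such that, for $d\ge2$ and $h\ge3\ln d$, the maximum of $d$ independent sums of $h$ uniform signs has expectation at least $c_0\sqrt{h\ln d}$. See [25] for large $d$. For bounded $d$ it follows from the case $d=2$ and Khintchine's inequality.

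Let $K=kT$ be the total number of groups. Records lie in $\{0,1\}^{Kd}$, and the queries count the ones in each coordinate. Put
$$c_1=(c_0/6)^2,\qquad g=\Big\lfloor\frac{\Lambda}{4\epsilon}\Big\rfloor,\qquad h=\Big\lfloor\frac{c_1K\ln d}{\Lambda}\Big\rfloor.$$
If $c\le c_1/8$, the assumptions give $4\le\Lambda\le c_1K/8$. So each floor loses at most a factor of 2, and $h\ge3\ln d$.

Draw $s_1,\dots,s_h$ independently and uniformly from $\{\pm1\}^{Kd}$. Let the database contain $g$ copies of each record $(\mathbf 1+s_j)/2$. The query answers are $g(h\mathbf 1+Z)/2$, where $Z=\sum_js_j$. Let $Y$ be the indicator vector of the $K$ selected queries.

Let $Y^{(j)}$ be the output when $s_j$ is replaced by an independent copy. It is independent of $s_j$, so Hoeffding's inequality gives $\mathbb P(\langle s_j,Y^{(j)}\rangle>\sqrt{2K\Lambda})\le\delta$. The two databases are at most $2g$ adjacency steps apart, and $2g\epsilon\le\Lambda/2$. Applying Definition 1 along these steps gives
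$$\mathbb P\big(\langle s_j,Y\rangle>\sqrt{2K\Lambda}\big)\le e^{\Lambda/2}\delta+e^{\Lambda/2}\delta/\epsilon\le1/K.$$
Since $\langle s_j,Y\rangle\le K$, we obtain $\mathbb E\langle s_j,Y\rangle\le3\sqrt{K\Lambda}$. Summing over $j$,
$$\mathbb E\langle Z,Y\rangle\le3h\sqrt{K\Lambda}\le\frac{c_0}2K\sqrt{h\ln d}.$$

The sum of the $K$ group maxima of $Z$ has expectation at least $c_0K\sqrt{h\ln d}$. Hence, on some database, the total expected regret is at least
$$\frac{c_0}{4}\,gK\sqrt{h\ln d}=\Omega\big(K^{3/2}\ln d\,\sqrt\Lambda/\epsilon\big).$$
Dividing by $T$ proves the first claim. An output with error $\lambda$ has regret at most $2k\lambda$, which proves the second. ∎

### A.2 Proof of Theorem 5

We construct a family whose noisy optimum fluctuates very little, an instance of superconcentration [8]. We use the following standard facts about a real log-concave variable $X$ with standard deviation $s$ (see [20]).

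- Its density is at most $1/s$, and $\mathbb P(X\ge\mathbb EX)\ge1/e$.
- $\mathbb E\,e^{c(X-\mathbb EX)/s}\le2$ for an absolute constant $c>0$.
- Its distribution and survival functions are log-concave. Sums and maxima of independent copies of $X$ are log-concave.

Fix an integer $h\ge10$ with $h^\gamma\ge32/c$, and let $a=\lceil e^h\rceil$. Let $G_0$ be a single directed edge. Form $G_{j+1}$ by joining $a$ chains in parallel, each consisting of $h$ copies of $G_j$ in series. Then $G_j$ has $(ah)^j$ edges, and its source-to-sink paths have length $h^j$. Put independent noise on the edges. Let $W_j$ be the largest noise sum along such a path, and let $s_j$ be its standard deviation. Each $W_j$ is log-concave.

We claim that $s_{j+1}\le32s_j/c$. Let $Y$ be a sum of $h$ independent copies of $W_j$, and let $G(y)=-\ln\mathbb P(Y>y)$. This function is convex and $G(\mathbb EY)\le1$. By Markov's inequality, $G(\mathbb EY+u)\ge cu/s_j-h$. So $G$ reaches $h/2$ within distance $3hs_j/(2c)$ of $\mathbb EY$. Beyond that point its slope is at least
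$$\frac{h/2-1}{3hs_j/(2c)}\ge\frac{c}{4s_j}.$$

The variable $G(W_{j+1})$ is the maximum of $a$ independent standard exponentials. It lies in $[h-2,h+2]$ with probability at least $1-e^{-e^2}-2e^{-2}>1/2$. Thus $W_{j+1}$ lies in an interval of length $16s_j/c$ with probability at least $1/2$. The density bound now proves the claim.

Let $k=h^j$, so that $s_j\le k^\gamma\sigma$. Take the family of source-to-sink paths in two parallel copies of $G_j$, with one query for each edge. For $j\ge1$ there are $2(ah)^j\le k^C$ queries, where $C$ depends only on $\gamma$. Let $x=0$, and let $x'$ be 1 on the first copy and 0 on the second.

Let $W$ be the difference of two independent copies of $W_j$. The first copy wins with probability $1/2$ at $x$, and with probability $1/2+\mathbb P(0<W<k)$ at $x'$. The variable $W$ is symmetric and unimodal. By Chebyshev's inequality, $\mathbb P(|W|\le2\sqrt2\,k^\gamma\sigma)\ge3/4$. Therefore
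$$\mathbb P(0<W<k)\ge\frac38\min\Big\{1,\frac{k^{1-\gamma}}{2\sqrt2\,\sigma}\Big\}\ge\frac18\min\Big\{1,\frac{k^{1-\gamma}}{\sigma}\Big\}.\qquad∎$$
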